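# THE MEASURE OF THE SET OF IMPROPER MINIMA IN MULTIOBJECTIVE MINIMISATION

Claude

*Autonomous unpublished manuscript*

We ask whether the multiplier condition that characterises the proper minima of a vector problem also characterises its minima outside a null set. Let the objective be locally Lipschitz on a separable Banach space, let the feasible set be Borel, and let $\mathbb R^m$ be ordered by a closed convex pointed cone with interior. For a subconvexlike objective, the improper minimal values have $(m-1)$-dimensional measure zero. The improper minima in the interior of the feasible set form a Gaussian null set in two cases: the objective is pre-invex and the cone is polyhedral, or the problem is convex and the cone is semialgebraic or of dimension at most three. Our main result is that some restriction on the cone is needed. For every $\varepsilon>0$ there are a cone of dimension at most 38 and a $C^\infty$ convex problem on the unit square whose improper minima have area greater than $1-\varepsilon$. The same happens for the natural order of every infinite dimensional Banach lattice.

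## 1. INTRODUCTION

A basic aim of vector optimisation is to describe the solutions of a problem by multipliers. Coladas, Li and Wang [8] did this for regular, locally Lipschitz, pre-invex objectives on convex sets. Their conditions are both necessary and sufficient for a weak, a strong or a proper minimum. For a minimum, which is the concept of main interest, their necessary and sufficient conditions do not agree.

No condition on the derivative at a point can close this gap. The convex maps $(x^2,-x)$ and $(\min\{x,0\}^2,-x)$ have the same derivative at $0$, and $0$ is a minimum only for the first. Since Kuhn and Tucker [16] and Geoffrion [12], such improper minima have been set aside as anomalies. One justification is the theorem of Arrow, Barankin and Blackwell [1]: the proper minimal points of a compact convex set are dense among its minimal points. This theorem has been extended to general cones and to normed spaces; see [14, 18] and, for recent work, [11]. But a dense set can be small. We therefore ask: *is almost every minimum proper?* When it is, one multiplier condition is necessary and sufficient for a minimum almost everywhere.

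Two recent papers treat related questions. Che, Kim, Kojima and Ryan [7] describe all minima of a closed convex set, for the componentwise order, by finite sequences of weights. Klemenc and Scagliotti [15] prove uniqueness of the optimal objective vector for almost every weight. These results do not measure the minima that strictly positive weights miss.

We show that the answer is positive in the objective space and depends on the ordering cone in the decision space. For convex problems it is positive for all semialgebraic cones, including the Lorentz and semidefinite cones. It is negative for general cones, even in finite dimensions and with $C^\infty$ data. In our example the improper minima fill all but an arbitrarily small part of a square. Moreover, no approximation of the cone by larger pointed polyhedral cones recovers the set of minima in measure. The reason is that the improper minima of a convex problem can form a set of the kind discovered by Nikodym [17].

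Section 2 contains definitions and four lemmas. Sections 3 and 4 give the positive results in the objective space and the decision space. Section 5 contains the main result, Theorem 5.1, and its consequences.

## 2. PRELIMINARIES

Let $X$ be a separable real Banach space, $\Omega\subset X$ a nonempty Borel set and $f:X\to Y$ a locally Lipschitz map. Except in Corollary 5.2, $Y=\mathbb R^m$ and $K\subset Y$ is a closed convex pointed cone with nonempty interior. We write $K^+$ for the linear functionals that are nonnegative on $K$, and $K^{s+}$ for those that are positive on $K\setminus\{0\}$. Lebesgue measure is denoted by $|\cdot|$ and Hausdorff measure by $\mathcal H^j$. The problem is

$$\text{(VP)}\qquad \text{minimise } f(x)\quad\text{subject to } x\in\Omega .$$

**DEFINITION 2.1:** A point $x\in\Omega$ is a *minimum* if $f(x)-f(x')\notin K\setminus\{0\}$ for all $x'\in\Omega$. It is a *proper minimum* if it minimises $k^*f$ over $\Omega$ for some $k^*\in K^{s+}$. A minimum that is not proper is *improper*.

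We call (VP) *convex* if $\Omega$ is convex and $k^*f$ is convex on $\Omega$ for every $k^*\in K^+$. The map $f$ is *$K$-pre-invex* on $\Omega$ if for all $x,x'\in\Omega$ there is $\eta\in X$ such that

$$x+t\eta\in\Omega,\qquad (1-t)f(x)+tf(x')-f(x+t\eta)\in K\qquad(0\le t\le1). \tag{2.1}$$

Convexity implies pre-invexity, which implies $K$-subconvexlikeness [8, Definition 2.4 and Lemma 2.3]. The only property of a subconvexlike map that we use is the convexity of $\operatorname{cl}(f(\Omega)+K)$ [8, Lemma 2.4]. For such maps, with $K$ as above, our proper minima are those of Benson [2] and Borwein [5]; see [8, Proposition 6.3].

Let $\partial^\circ$ be Clarke's subdifferential and $F(\Omega,x)$ the cone of feasible directions at $x$. The multiplier condition in question is

$$\partial^\circ(k^*f)(x)\cap F(\Omega,x)^+\ne\emptyset\quad\text{for some }k^*\in K^{s+}. \tag{2.2}$$

We call $f$ *regular* if $k^*f$ is Clarke regular on $\Omega$ for every $k^*\in K^+$.

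**LEMMA 2.1.** [8, Lemmas 2.4 and 2.7] *Let $\Omega$ be convex and let $f$ be regular and $K$-pre-invex on $\Omega$. Then $x\in\Omega$ is a proper minimum if and only if (2.2) holds.*

**LEMMA 2.2.** *Let $f$ be $K$-pre-invex on $\Omega$ and Gâteaux differentiable at $x\in\operatorname{int}\Omega$.*

1. *If $k^*\in K^+$ and $k^*Df(x)=0$, then $x$ minimises $k^*f$ over $\Omega$.*
2. *The point $x$ is a proper minimum if and only if $Df(x)X\cap K=\{0\}$.*
3. *If (VP) is convex and $Df(x)d\in-K\setminus\{0\}$, then $x-td$ is not a minimum for any $t>0$.*

**PROOF:** By (2.1), $k^*f(x')-k^*f(x)\ge k^*Df(x)\eta$, which gives (1). Separation from a compact base of $K$ shows that a subspace meets $K$ only at $0$ exactly when some $k^*\in K^{s+}$ annihilates it. With (1), this gives (2). In (3), if $x-td\in\Omega$, convexity gives
$$f(x-td)-f(x)\in-tDf(x)d+K\subset K\setminus\{0\}.\qquad\square$$

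**LEMMA 2.3.** *Let $E\subset\mathbb R^n$ be compact. If every neighbourhood of $E$ contains a measurable set disjoint from $E$ and of measure at least $|E|/2$, then $|E|=0$.*

**PROOF:** The measure of the $r$-neighbourhood of $E$ tends to $|E|$ as $r\downarrow0$. □

**LEMMA 2.4.** *Finitely many smooth functions on a compact interval can be approximated in the $C^2$ norm by smooth functions that are polynomials of degree at most two on each member of a common finite family of disjoint closed subintervals. The measure omitted by these subintervals can be made arbitrarily small.*

**PROOF:** Take a fine partition and shrink its intervals slightly. Approximate each second derivative uniformly by a smooth function that is constant on each shrunken interval, and integrate twice. □

## 3. MINIMAL VALUES

The minimal values lie on a Lipschitz hypersurface, so we measure them by $\mathcal H^{m-1}$.

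**THEOREM 3.1.** *If $f$ is $K$-subconvexlike on $\Omega$, then the values of $f$ at the improper minima form a set of $\mathcal H^{m-1}$-measure zero.*

**PROOF:** We may assume that $m\ge2$ and that a minimum exists. Choose coordinates in which
$$K=\{(z,s)\in\mathbb R^{m-1}\times\mathbb R:s\ge\sigma(z)\},$$
where $\sigma$ is the support function of a compact convex set $C$ with $0\in\operatorname{int}C$. Then $\operatorname{cl}(f(\Omega)+K)$ is the epigraph of a finite convex function $v$ satisfying $v(z+h)\le v(z)+\sigma(h)$. In particular, $\partial v(z)\subset C$.

Every minimal value has the form $(z,v(z))$. It is proper if $\partial v(z)$ contains some $p\in\operatorname{int}C$, because then $(-p,1)\in K^{s+}$. Let $N$ be the set of $z$ such that $(z,v(z))$ is a minimal value and $\partial v(z)\subset\operatorname{bd}C$. The set of minimal values is a difference of two analytic sets, so $N$ is measurable. Since $v$ is Lipschitz, it suffices to prove that every compact $E\subset N$ is null.

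Let $q$ be the gauge of $C$. Suppose that $z\in E$, $p\in\partial v(z)$ and $n\in\partial q(p)$. Then $\langle p,n\rangle=\sigma(n)=1$, so $v(z+tn)=v(z)+t$ for $t>0$. As $(n,1)\in K\setminus\{0\}$, it follows that

$$z+tn\notin E\qquad(t>0). \tag{3.1}$$

Fix $t>0$. Let $v_j$ and $q_j$ be mollifications converging to $v$ and $q$, and put
$$T_j(z)=z+t\nabla q_j(\nabla v_j(z)).$$
Suppose that $T_jz=T_jz'$, and write $p=\nabla v_j(z)$, $p'=\nabla v_j(z')$. Then
$$\langle p-p',z-z'\rangle+t\langle p-p',\nabla q_j(p)-\nabla q_j(p')\rangle=0 .$$
Both terms are nonnegative, so the second vanishes. For a smooth convex function this forces $\nabla q_j(p)=\nabla q_j(p')$, and hence $z=z'$. Thus $T_j$ is injective.

A product of two positive semidefinite matrices has nonnegative eigenvalues. Therefore $\det DT_j\ge1$ and $|T_jE|\ge|E|$.

If $z_j\in E$, every cluster point of $T_jz_j$ has the form $z+tn$ considered in (3.1). Hence $T_jE\cap E=\emptyset$ for large $j$. Moreover, $T_jE$ lies within distance $t\operatorname{Lip}(q)$ of $E$. Since $t$ is arbitrary, Lemma 2.3 applies. □

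With Lemma 2.1 we obtain the following.

**COROLLARY 3.1.** *Let $\Omega$ be convex and let $f$ be regular and $K$-pre-invex on $\Omega$. There is a set $N\subset Y$ with $\mathcal H^{m-1}(N)=0$ such that a point $x\in\Omega$ with $f(x)\notin N$ is a minimum if and only if (2.2) holds.*

Theorem 3.1 is a form of the negligibility of end points of transport rays, which is known in greater generality from Caravenna [6] and Bianchini and Daneri [4]. We claim only its formulation for vector problems and the short proof that convexity allows.

## 4. MINIMA

Theorem 3.1 gives no information when $m-1>\dim X$. With so many criteria the minima often fill a region of $X$, and it is natural to measure them there. We begin with two propositions in which $X=\mathbb R^n$.

**PROPOSITION 4.1.** *Let (VP) be convex and $\Omega\subset\mathbb R^n$ open. Suppose that $K$ is semialgebraic or that $m\le3$. Then the improper minima form a null set.*

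**PROOF:** By Rademacher's theorem, it suffices to consider the Borel set $B$ of improper minima at which $f$ is differentiable. By Lemma 2.2(2), each $x\in B$ has a direction $d(x)$ with

$$Df(x)d(x)\in-K\setminus\{0\}. \tag{4.1}$$

We first claim that a compact set $E\subset B$ is null if $d$ can be chosen Lipschitz on $E$. Let $L$ be the Lipschitz constant and $t>0$ small. The image of $E$ under $x\mapsto x-td(x)$ has measure at least $(1-tL)^n|E|$, and it misses $E$ by Lemma 2.2(3). Lemma 2.3 proves the claim.

Suppose that $K$ is semialgebraic. On the set of matrices $M$ whose range meets $K\setminus\{0\}$ there is a semialgebraic map $\delta$ with $M\delta(M)\in-K\setminus\{0\}$. This set is a finite union of $C^1$ manifolds on each of which $\delta$ is $C^1$ [9, Chapters 6 and 7]. It is therefore a countable union of compact sets on which $\delta$ is Lipschitz.

The components of $f$ are differences of convex functions. By Alexandrov's theorem in the form [19, Theorem 13.51], almost all of $\Omega$ is covered by countably many measurable sets on which $Df$ is Lipschitz. The claim, applied to $d=\delta\circ Df$, gives $|B|=0$.

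Now suppose that $m\le3$. At a point of $B$ the rank of $Df$ is neither $0$ nor $m$, so it is $1$ or $m-1$. Where it is $1$, (4.1) holds for some rational direction, and the claim applies with $d$ constant. If the rank were $m-1$ on a subset of $B$ of positive measure, Fubini's theorem and the area formula would give $\mathcal H^{m-1}(f(B))>0$. This contradicts Theorem 3.1. □

**PROPOSITION 4.2.** *Let $K$ be polyhedral. Let $B\subset\mathbb R^n$ be a measurable set of points of differentiability of $f$ such that, for all $x,x'\in B$:*

1. *$f(x)-f(x')\notin K\setminus\{0\}$;*
2. *$Df(x)\mathbb R^n\cap K\ne\{0\}$;*
3. *if $k^*\in K^+$ and $k^*Df(x)=0$, then $k^*f(x)\le k^*f(x')$.*

*Then $|B|=0$.*

**PROOF:** Write $K=\{y:l_i(y)\ge0,\ 1\le i\le p\}$ and $g_i=l_if$. For $x\in B$, let $S$ be the set of indices $i$ such that $\nabla g_i(x)\cdot d=0$ whenever $Df(x)d\in-K$. By (2), $S$ omits at least one index. Adding suitable directions, we find $d\ne0$ with

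$$\nabla g_i(x)\cdot d=0\quad(i\in S),\qquad \nabla g_i(x)\cdot d<0\quad(i\notin S). \tag{4.2}$$

For $i\in S$, Farkas' lemma expresses $-\nabla g_i(x)$ as a nonnegative combination of the gradients. By (4.2), only indices in $S$ occur in it. Summing over $i\in S$, we get

$$\sum_{i\in S}\lambda_i\nabla g_i(x)=0\quad\text{with all }\lambda_i>0. \tag{4.3}$$

Suppose that $|B|>0$. By the $C^1$ approximation theorem for Lipschitz maps [10, Section 6.6], there is a compact $E\subset B$ of positive measure on which $f$ and $Df$ agree with a $C^1$ map and its derivative. We may assume that $S$ is constant on $E$, and that a fixed set $H\subset S$ indexes a basis of $\operatorname{span}\{\nabla g_i(x):i\in S\}$.

For $x\in E$ and $\mu\in\mathbb R^{S\setminus H}$, there is a unique $\nu(x,\mu)\in\mathbb R^H$ that completes $\mu$ to a linear relation among these gradients. It depends continuously on $(x,\mu)$. By (4.3), after shrinking $E$ to a subset of positive measure, there is a nonempty open set $W$ such that $(\mu,\nu(x,\mu))$ has positive entries for all $\mu\in W$ and $x\in E$.

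Let $x,x'\in E$ satisfy $g_H(x)=g_H(x')$. Applying (3) at both points gives
$$\mu\cdot\bigl(g_{S\setminus H}(x)-g_{S\setminus H}(x')\bigr)=0\qquad(\mu\in W).$$
Hence $g_S(x)=g_S(x')$.

Near $E$, the level sets of the $C^1$ map that agrees with $g_H$ are manifolds of dimension $n-\#H\ge1$. By Fubini's theorem, one of them meets $E$ in a set of positive measure. Let $x$ be a density point of this intersection. The vector $d$ in (4.2) is tangent to the manifold, so the intersection contains points $x_j=x+t_jd+o(t_j)$ with $t_j\downarrow0$. For large $j$ we have $g_S(x_j)=g_S(x)$ and $g_i(x_j)<g_i(x)$ for $i\notin S$. This contradicts (1). □

A subset of $X$ is *Gaussian null* if it is null for every nondegenerate Gaussian measure on $X$. In $\mathbb R^n$ these are the Lebesgue null sets.

**THEOREM 4.1.** *Suppose that one of the following holds:*

1. *$f$ is $K$-pre-invex on $\Omega$ and $K$ is polyhedral;*
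2. *(VP) is convex, and $K$ is semialgebraic or $m\le3$.*

*Then the improper minima in $\operatorname{int}\Omega$ form a Gaussian null set.*

**PROOF:** Let $\mu$ be a nondegenerate Gaussian measure. Then $f$ is Gâteaux differentiable $\mu$-almost everywhere. Also, there are increasing finite dimensional subspaces $X_n$, with dense union, such that translations by elements of $X_n$ preserve $\mu$-null sets [3, Chapter 6].

Let $B_n$ consist of the points $x\in\operatorname{int}\Omega$ of Gâteaux differentiability such that

- $Df(x)X_n=Df(x)X$;
- this subspace meets $K\setminus\{0\}$;
- $x$ is a minimum of $f$ on $(x+X_n)\cap\operatorname{int}\Omega$.

The set $B_n$ is Borel, because $X_n$ is $\sigma$-compact. By Lemma 2.2(2), $\bigcup_nB_n$ contains every improper minimum in $\operatorname{int}\Omega$ at which $f$ is Gâteaux differentiable.

Each translate of $X_n$ meets $B_n$ in a Lebesgue null set. In case (1) this follows from Lemma 2.2(1) and Proposition 4.2, and in case (2) from Proposition 4.1. Fubini's theorem gives $\mu(B_n+h)=0$ for almost every $h\in X_n$. Hence $\mu(B_n)=0$. □

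**COROLLARY 4.1.** *Under the assumptions of Theorem 4.1, let $\Omega$ be convex and $f$ regular. Outside a Gaussian null set, a point of $\operatorname{int}\Omega$ is a minimum if and only if (2.2) holds.*

Some form of convexity is needed in Theorems 3.1 and 4.1. Let $g$ be smooth and strictly increasing, with $g'=0$ on a Cantor set of positive length. Every point of this set is an improper minimum of $(g(x),-x)$.

## 5. IMPROPER MINIMA

By Lemma 2.2(3), an interior improper minimum of a smooth convex problem is the end of a ray containing no other minimum. Nikodym [17] showed that a set with such accessibility can have positive area; see also [13]. We shall realise such a set by finitely many smooth functions.

The geometric step, Lemma 5.1, is a variant of the classical constructions with thin triangles. The use of rapidly decreasing corrections on nested cells recalls Whitney [20]. The new point is to separate the cells by convex functions whose span has bounded dimension, both on the parent cell and after any number of subdivisions.

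Write points of the plane as $x=(\xi,z)$. Let $Q=[0,1]^2$, and let $\mathcal P_j$ be the space of polynomials in $(\xi,z)$ of degree at most $j$. Fix a smooth convex function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta'>0$ on $(1,\infty)$ and $\theta(s)=s-2$ for $s\ge3$.

**DEFINITION 5.1:** A *fan* is a set
$$P=\{(a(z)+t\omega(z),z):0\le t\le1,\ z\in I\},$$
where $I\subset[0,1]$ is a nondegenerate compact interval, $a$ and $\omega$ are affine, and $\omega>0$ on $I$. We call $t$ the *parameter*, $|I|$ the *height*, $\max_I\omega$ the *width* and $\max_I\omega/\min_I\omega$ the *ratio* of $P$. Its direction field is $d_P=(a'+t\omega',1)$. The *core* $P^\gamma$ is obtained by removing the fraction $\gamma$ from each end of the parameter interval and of $I$.

A *$\gamma$-family* is a finite family of disjoint closed subintervals of $[0,1]$ of total length greater than $1-\gamma$.

The first lemma shortens a fan by a fraction of order $\alpha$ at a loss of area of order $\alpha^2$.

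**LEMMA 5.1.** *Let $P$ be a fan of height $h$ and ratio at most $\rho$. Let $0<\alpha\le1/10$, $\gamma=\alpha^2$ and $\eta>0$, and let $\mathcal G$ be a $\gamma$-family. There are a smooth function $\Phi(\tau,z)$ on $\mathbb R\times I$, affine in $z$, finitely many disjoint compact intervals $T_j$, and intervals $I_j\subset I$, with the following properties, where $J=\partial_\tau\Phi$.*

1. *$J>0$, $|\partial_zJ|\le\rho J/(\gamma h)$, and each $\Phi(\cdot,z)$ maps onto $\mathbb R$.*
2. *$J$ is independent of $\tau$ on each $T_j$. The set $P_j=\{(\Phi(\tau,z),z):\tau\in T_j,\ z\in I_j\}$ is a fan of height $(1-\alpha-\gamma)h$, ratio at most $\rho/\gamma$ and width less than $\eta$.*
3. *$P_j\subset P^\gamma$. On $P_j$, the parameter of $P$ stays in one member of $\mathcal G$, and $|d_{P_j}-d_P|<\eta$.*
4. *$\sum_j|P_j|\ge(1-11\gamma)|P|$.*

**PROOF:** Write $\omega=\omega_0+\omega_1$, where the affine functions $\omega_0$ and $\omega_1$ vanish at the upper and lower ends of $I$ respectively. Choose a smooth $\varphi:\mathbb R\to[\gamma,1-\gamma]$ with $\varphi(s+\frac12)=1-\varphi(s)$ and $\varphi=1-\gamma$ on $[0,(1-\gamma)/2]$. For a large integer $N$, put
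$$J=2\varphi(N\tau)\omega_0(z)+2(1-\varphi(N\tau))\omega_1(z),\qquad \Phi=a(z)+\int_0^\tau J(s,z)\,ds .$$
The values of $J(\tau,\cdot)$ at the two ends of $I$ differ by a factor of at most $\rho/\gamma$. This gives (1).

Since $\varphi$ has mean $1/2$, the function $\Phi-a-\tau\omega$ and its $z$-derivative are $O(1/N)$. Thus, on $P$,

$$t=\tau+O(1/N),\qquad (\partial_z\Phi,1)=d_P+O(1/N). \tag{5.1}$$

For the $T_j$ take the intervals $[j/(2N),(j+1-\gamma)/(2N)]$ contained in $[2\gamma,1-2\gamma]$. For even $j$, obtain $I_j$ from $I$ by removing the fraction $\alpha$ at the upper end and the fraction $\gamma$ at the lower end. For odd $j$, interchange the ends.

For even $j$ we have $J\ge2(1-\gamma)\omega_0$ on $T_j$, and
$$\int_{I_j}\omega_0=\bigl((1-\gamma)^2-\alpha^2\bigr)\int_I\omega_0\ge(1-3\gamma)\int_I\omega_0 .$$
The same estimates hold for odd $j$ with $\omega_1$. The intervals $T_j$ of each parity have total length $(1-\gamma)(1-4\gamma)/2+O(1/N)$. Hence
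$$\sum_j|P_j|\ge(1-9\gamma-O(1/N))|P|.$$

Discard each $P_j$ on which $t$ does not stay in one member of $\mathcal G$. By (5.1), this costs an area of at most $(\gamma+O(1/N))|P|$. All the assertions now hold for large $N$. □

**LEMMA 5.2.** *In the situation of Lemma 5.1, let $M\ge\rho/(\gamma h)$ and $0<\gamma'<1/2$. Let $\psi=e^B$ be a smooth function of $z\in[0,1]$ with*

$$B'<-2M,\qquad B''>2M|B'|. \tag{5.2}$$

*There are smooth functions $u^+,u^-,r$ on $P$, functions*
$$w_j\in\operatorname{span}\{1,z,z^2,u^+,u^-,r\},$$
*compact convex sets $Z_j$ and $\gamma'$-families $\mathcal G_j$ such that:*

1. *$P_j^{\gamma'}\subset Z_j\subset\operatorname{int}P_j$;*
2. *$w_j$ is convex on $P$, vanishes on $Z_j$, and has positive definite Hessian outside $Z_j$;*
3. *$\nabla w_j\cdot d_{P_i}<0$ on $P_i$ for $i\ne j$;*
4. *on the part of $P_j^{\gamma'}$ where the parameter of $P_j$ lies in a given member of $\mathcal G_j$, each of $u^+,u^-,r$ agrees with an element of $\mathcal P_2+\psi\mathcal P_2$.*

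**PROOF:** Use $(\tau,z)$ as coordinates on $P$. The coordinate vectors are $e=(J,0)$ and $d=(\partial_z\Phi,1)$, and $d=d_{P_j}$ on $P_j$. Put $c=J_z/J$, so that $|c|\le M$ and $c_z=-c^2$. The Euclidean Hessian of a function $u$ satisfies
$$D^2u(d,d)=u_{zz},\qquad D^2u(e,d)=u_{\tau z}-cu_\tau,\qquad D^2u(e,e)=u_{\tau\tau}-(J_\tau/J)u_\tau .$$

For large $\kappa$, define

$$u^\pm=\psi J^2e^{\pm\kappa\tau}. \tag{5.3}$$

Let $b=B+2\log J$. The matrix of $D^2u^\pm/u^\pm$ in the basis $(e,d)$ is
$$\begin{pmatrix}\kappa^2+O(\kappa)&\pm\kappa(b_z-c)+O(1)\\ \pm\kappa(b_z-c)+O(1)&b_z^2+b_{zz}\end{pmatrix}.$$
Its determinant is $\kappa^2(B''+2cB'+c^2)+O(\kappa)$ and its trace is $\kappa^2+O(\kappa)$. Also, $\nabla u^\pm\cdot d=(B'+2c)u^\pm$. By (5.2) there is $c_1>0$, independent of large $\kappa$, such that

$$D^2u^\pm\ge c_1u^\pm\,\mathrm{Id},\qquad \nabla u^\pm\cdot d\le-c_1u^\pm\qquad\text{on }P. \tag{5.4}$$

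Choose $\tau_j^-<\tau_j^+$ in $\operatorname{int}T_j$ so that $\tau_j^-<\tau<\tau_j^+$ on $P_j^{\gamma'}$. Let $\zeta_j(z)$ be the square of an affine function mapping $I_j$ onto $[-1,1]$. Define

$$\begin{aligned}v_j&=e^{-\kappa\tau_j^+}u^++e^{\kappa\tau_j^-}u^-,& r_j&=\theta(v_j+\zeta_j)-(v_j+\zeta_j-2),\\ r&=\sum_ir_i,& w_j&=v_j+\zeta_j-2+r,\end{aligned} \tag{5.5}$$

and let $Z_j=\{x\in P:v_j+\zeta_j\le1\}$.

Let $R_j$ be the compact part of $P$ where $\tau\notin\operatorname{int}T_j$. As $\kappa\to\infty$, $v_j$ tends to zero uniformly on $P_j^{\gamma'}$, while $v_j\ge e^{c_2\kappa}$ on $R_j$ for some $c_2>0$.

The function $r_j$ vanishes where $v_j\ge3$. Elsewhere both terms of $v_j$ are at most $3$, so the derivatives of $v_j$ up to order two are $O(\kappa^2)$. Hence $\|r\|_{C^2}=O(\kappa^2)$. Using (5.4), we can fix $\kappa$ so large that

$$\begin{gathered}u^\pm>0,\ D^2u^\pm>0\ \text{ on }P;\qquad v_j+\zeta_j<1\ \text{ on }P_j^{\gamma'};\\ v_j>3,\quad D^2w_j>0,\quad\nabla w_j\cdot d<0\ \text{ on }R_j.\end{gathered} \tag{5.6}$$

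These are strict inequalities on compact sets. They persist if we replace $e^{\pm\kappa\tau}$ in (5.3) by sufficiently close $C^2$ approximations and keep the formulas (5.5) and the definition of $Z_j$. By Lemma 2.4, we choose smooth approximations that are quadratic on finitely many intervals covering more than the fraction $1-\gamma'$ of each $T_j$. After rescaling $T_j$ to $[0,1]$, these intervals form $\mathcal G_j$.

Assertions (1) and (3) follow from (5.6). Outside $R_j$, all $r_i$ with $i\ne j$ vanish, so $w_j=\theta(v_j+\zeta_j)$ there. Together with (5.6), this proves (2).

On $P_j$, both $J$ and $\tau J$ are affine functions of $(\xi,z)$. Thus $J^2$ times a quadratic in $\tau$ belongs to $\mathcal P_2$, which proves (4) for $u^\pm$. It follows for $r$ because $r=2-v_j-\zeta_j$ on $Z_j$. □

**PROPOSITION 5.1.** *Let $0<\varepsilon<1$, and let $e_1$ be the first unit vector of $\mathbb R^{36}$. There are a map $g\in C^\infty(\mathbb R^2,\mathbb R^{36})$, a compact set $E\subset\operatorname{int}Q$ with $|E|>1-\varepsilon$, and vectors $\lambda(x)\in\mathbb R^{36}$ and $d(x)\in[-1,1]\times\{1\}$ for $x\in E$, such that:*

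1. *$|\lambda(x)-e_1|\le1/2$;*
2. *$\lambda(x)\cdot g$ is convex on $\mathbb R^2$, and $x$ is its only minimiser;*
3. *$\lambda(x)\cdot Dg(x')d(x')\le0$ for all $x,x'\in E$.*

**PROOF:** *Step 1: constants.* For a small $c\in(0,1/10]$ and $k\ge0$, put $\alpha_k=c/(k+1)$ and $\gamma_k=\alpha_k^2$. Choose $c$ so that

$$c+11\sum_k\gamma_k<\varepsilon. \tag{5.7}$$

Set $h_0=\rho_0=1$ and
$$h_{k+1}=(1-\alpha_k-\gamma_k)h_k,\qquad\rho_{k+1}=\rho_k/\gamma_k,\qquad M_{k+1}=\rho_{k+1}/h_k .$$
The numbers $M_k$ increase, and $h_k\to0$ because $\sum\alpha_k=\infty$.

We choose integers $0=k_0<k_1<\cdots$ and positive smooth functions $\psi_0=1,\psi_1,\ldots$ on $[0,1]$. Each $\psi_i$ is to be a polynomial of degree at most two on each of finitely many disjoint open intervals, whose complement $A_i$ in $[0,1]$ has measure less than $c2^{-i-1}$.

Given $\psi_{i-1}$, take $k_i$ so large that the closed $h_{k_i}$-neighbourhood of $A_{i-1}$ has measure less than $c2^{-i}$. For $M=M_{k_i}$, the function $B(z)=e^{3M(1-z)}$ satisfies (5.2). Applying Lemma 2.4 to $e^B$, we obtain $\psi_i$, still satisfying (5.2) with this $M$.

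Put $\mathcal S_0=\mathcal P_4$ and
$$\mathcal S_k=\mathcal P_4+\psi_{i-1}\mathcal P_2+\psi_i\mathcal P_2\qquad(k_{i-1}<k\le k_i).$$
Then $\dim\mathcal S_k\le15+6+6=27$.

*Step 2: the induction hypothesis.* At each stage we have a smooth map $g:\mathbb R^2\to\mathbb R^{36}$ and finitely many disjoint fans in $Q$. Each fan $P$ has a generation $k$, height $h_k$ and ratio at most $\rho_k$. It carries a vector $\lambda_P$ with $|\lambda_P-e_1|<1/2$, a compact convex set $Z_P$ with $P^{\gamma_k}\subset Z_P\subset\operatorname{int}P$, and a $\gamma_k$-family $\mathcal G_P$. Writing $u_P=\lambda_P\cdot g$, we require the following.

- (a) $u_P$ is convex on $\mathbb R^2$, vanishes on $Z_P$, and has positive definite Hessian outside $Z_P$.
- (b) $\nabla u_P\cdot d_{P'}<0$ on every other fan $P'$.
- (c) The components of $g$, restricted to $P$, span a space of dimension at most $30$.
- (d) On the part of $P^{\gamma_k}$ corresponding to any one member of $\mathcal G_P$, each component of $g$ agrees with an element of $\mathcal S_k$.

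Condition (a) implies that $u_P>0$ outside $Z_P$.

We start with the single fan $Q$ of generation $0$, with $d_Q=(0,1)$, $\lambda_Q=e_1$, $\mathcal G_Q=\{[0,1]\}$ and $g=u_0e_1$, where
$$u_0=\theta\bigl(e^{-\kappa\xi}+e^{\kappa(\xi-1)}+e^{-\kappa z}+e^{\kappa(z-1)}\bigr).$$
For large $\kappa$, all the requirements hold with $Z_Q=\{u_0=0\}$. The map $g$ will never be changed outside $Q$.

*Step 3: replacing a fan.* Let $P$ have generation $k$. Apply Lemma 5.1 with $\alpha_k$, $\rho_k$, $\mathcal G_P$ and $\eta<2^{-k-1}$. By (b) and compactness, we can take $\eta$ so small that

$$\nabla u_{P'}\cdot d_{P_j}<0\ \text{ on }P_j\qquad\text{for every current fan }P'\ne P. \tag{5.8}$$

If $k=k_i$ for some $i\ge1$, discard also those $P_j$ for which $I_j$ meets $A_{i-1}$. On the others, $\psi_{i-1}\mathcal P_2\subset\mathcal P_4$. In all cases, (d) and Lemma 5.1(3) now show that each component of $g$ agrees on each remaining $P_j$ with an element of $\mathcal S_{k+1}$. If no $P_j$ remains, we simply delete $P$.

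Apply Lemma 5.2 with $\gamma'=\gamma_{k+1}$, $\psi=\psi_l$ and $M=M_{k_l}$, where $k_{l-1}<k+1\le k_l$. Write
$$(\phi_1,\ldots,\phi_6)=(1,z,z^2,u^+,u^-,r),\qquad w_j=\sum_sc_{js}\phi_s .$$

By (c), there are independent vectors $\mu_1,\ldots,\mu_6\in\mathbb R^{36}$ with $\mu_s\cdot g=0$ on $P$. The vector $\lambda_P$ is not in their span, since $u_P>0$ on the boundary of $P$. Choose $b_s\in\mathbb R^{36}$ with $\mu_s\cdot b_{s'}=\delta_{ss'}$ and $\lambda_P\cdot b_s=0$. Let $\chi$ be smooth, supported in $\operatorname{int}P$, and equal to $1$ on an open neighbourhood $O$ of $Z_P$. For $\delta,\delta'>0$, define
$$\tilde g=g+\delta\chi\sum_s\phi_sb_s,\qquad\lambda_{P_j}=\lambda_P+\delta'\sum_sc_{js}\mu_s .$$
Then $\lambda_P\cdot\tilde g=u_P$ everywhere, and

$$\lambda_{P_j}\cdot\tilde g=u_P+\delta\delta'w_j\qquad\text{on }O. \tag{5.9}$$

We replace $g$ by $\tilde g$, and $P$ by the fans $P_j$ of generation $k+1$, with the sets $Z_j$ and families $\mathcal G_j$. We check (a)–(d), choosing first $\delta$ and then $\delta'$ small.

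For an old fan $P'\ne P$, the function $u_{P'}$ changes only on $P$, where its Hessian is positive definite. Thus (a) persists for small $\delta$, and (b) holds by (5.8).

For a new fan $P_j$, the conditions in (a) hold on $O$ by (5.9) and Lemma 5.2(2). On the compact set $Q\setminus O$ the Hessian of $u_P$ is positive definite, so they hold there for small $\delta'$. Outside $Q$ the new function is a positive multiple of $u_0$.

Condition (b) for $P_j$ holds on the old fans when $\delta'$ is small. Any other new fan $P_i$ lies in $Z_P$, where $\nabla u_P=0$. There (b) follows from (5.9) and Lemma 5.2(3).

On $P_j$ the components of $\tilde g$ belong to $\mathcal S_{k+1}+\operatorname{span}\{u^+,u^-,r\}$. This gives (c), and Lemma 5.2(4) gives (d). For the old fans, (c) and (d) are unaffected.

The change in $g$ can be made arbitrarily small in any given $C^n$ norm, and $|\lambda_{P_j}-\lambda_P|$ can be made arbitrarily small.

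*Step 4: the limit.* Replace the fans one at a time, completing each generation before starting the next. Let $g_k$ be the map at the moment when all fans have generation $k$. Let $\beta_k>0$ be the least value of $\lambda_P\cdot g_k$ on $\operatorname{bd}P$, taken over these fans. We make the changes so small that $\|g_{k+1}-g_k\|_{C^k}\le2^{-k}$ and, whenever $P'$ is one of the fans replacing a fan $P$ of generation $k$,

$$|\lambda_{P'}-\lambda_P|\le2^{-k-2},\qquad\sup_Q|\lambda_{P'}\cdot g_{k+1}-\lambda_P\cdot g_k|\le2^{-k-2}\min_{j\le k}\beta_j. \tag{5.10}$$

Then $g_k$ converges with all derivatives to a smooth map $g$.

Let $E$ be the intersection over $k$ of the unions of the fans of generation $k$. In passing from generation $k$ to $k+1$, Lemma 5.1 loses an area of at most $11\gamma_k$. The additional discards at $k=k_i$ lose less than $c2^{-i}$. By (5.7), $|E|>1-\varepsilon$.

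Each $x\in E$ lies in a unique fan $P_k(x)$ of generation $k$. The limits
$$\lambda(x)=\lim_k\lambda_{P_k(x)},\qquad d(x)=\lim_kd_{P_k(x)}(x)$$
exist and satisfy the stated bounds. The widths and heights of the fans tend to zero and their slopes are bounded, so their diameters tend to zero.

The function $u_x=\lambda(x)\cdot g$ is a limit of nonnegative convex functions. Each of these vanishes at $x$, because $x\in P_{k+1}(x)\subset Z_{P_k(x)}$. Hence $u_x$ is convex and has the minimum value $0$ at $x$. By (5.10), $u_x\ge\beta_k/2$ on $\operatorname{bd}P_k(x)$. The zero set of $u_x$ is convex, so it lies in every $P_k(x)$ and equals $\{x\}$. This proves (2), and also (3) for $x'=x$.

If $x'\ne x$, the fans $P_k(x)$ and $P_k(x')$ are distinct for large $k$. Passing to the limit in (b) gives (3). □

We can now prove the main result. Recall that $x$ is proper in the sense of Borwein if the closed tangent cone to $f(\Omega)+K$ at $f(x)$ meets $-K$ only at $0$.

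**THEOREM 5.1.** *For every $\varepsilon\in(0,1)$ there are an integer $m\le38$, a closed convex pointed cone $K\subset\mathbb R^m$ with nonempty interior, a $C^\infty$ embedding $f:\mathbb R^2\to\mathbb R^m$ and a compact set $E\subset\operatorname{int}Q$ such that, for $\Omega=Q$:*

1. *(VP) is convex and $|E|>1-\varepsilon$;*
2. *every point of $E$ is a minimum;*
3. *no point of $E$ satisfies (2.2), and none is proper, even in the sense of Borwein.*

**PROOF:** Take $g,E,\lambda,d$ from Proposition 5.1. Let $V$ be the span of the vectors $\lambda(x)$, and let $\pi$ be the orthogonal projection onto $V$. Put
$$K_0=\{y\in V:\lambda(x)\cdot y\ge0\text{ for all }x\in E\},\qquad K=K_0\times\mathbb R^2_+,$$
$$f(\xi,z)=\bigl(\pi g(\xi,z),\ \xi-z,\ -\xi-z\bigr).$$
The cone $K_0$ is pointed because the $\lambda(x)$ span $V$. It contains $\pi e_1$ in its interior by Proposition 5.1(1). The last two components make $f$ an embedding, and (VP) is convex by Proposition 5.1(2).

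Let $x\in E$. If $f(x)-f(x')\in K$, then $\lambda(x)\cdot g(x')\le\lambda(x)\cdot g(x)$, so $x'=x$. Hence $x$ is a minimum.

The last two components of $Df(x)d(x)$ are nonpositive and have sum $-2$. With Proposition 5.1(3), this gives

$$Df(x)d(x)\in-K\setminus\{0\}. \tag{5.11}$$

This vector is tangent to $f(\Omega)$ at $f(x)$, and no $k^*\in K^{s+}$ annihilates it. Since $x\in\operatorname{int}\Omega$, (3) follows. □

The problem in Theorem 5.1 satisfies every hypothesis of [8] on the data. Its proper minima are dense among its minima by [14], but they have area less than $\varepsilon$. So the theorem of Arrow, Barankin and Blackwell has no analogue for measure in the decision space that covers all cones.

**COROLLARY 5.1.** *In Theorem 5.1, let $K'\supset K$ be any closed convex pointed semialgebraic cone, for example a polyhedral one. The minima with respect to $K'$ have area less than $\varepsilon$, whereas those with respect to $K$ have area greater than $1-\varepsilon$.*

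**PROOF:** The problem is convex for $K'$. By (5.11) and Lemma 2.2(2), every $K'$-minimum in $E$ is improper. These points form a null set by Theorem 4.1, and $|Q\setminus E|<\varepsilon$. □

In abstract objective spaces, the usual ordering cones already show this behaviour.

**COROLLARY 5.2.** *Let $Y\ne\{0\}$ be a Banach lattice, ordered by its positive cone. The following are equivalent:*

1. *for every $C^\infty$ convex problem on $Q$ with values in $Y$, almost every minimum is proper in the sense of Borwein;*
2. *$Y$ is finite dimensional.*

*If (2) fails, the exceptional minima can have area arbitrarily close to $1$.*

**PROOF:** The positive cone of a finite dimensional lattice is polyhedral, so (2) implies (1) by Theorem 4.1.

An infinite dimensional Banach lattice contains a sequence of pairwise disjoint positive vectors $y_j$ of norm one. Take $f$, $K$ and $E$ from Theorem 5.1, and a dense sequence $(k_j^*)$ in a compact base of $K^+$. The linear map
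$$Ty=\sum_j2^{-j}k_j^*(y)\,y_j$$
is injective, and $Ty\ge0$ exactly when $y\in K$. Thus $Tf$ defines a smooth convex problem with the same minima as $f$. Applying $T$ to (5.11) shows that no point of $E$ is proper in the sense of Borwein. □

This includes $C[0,1]$ and $L^\infty[0,1]$, whose positive cones have interior.

By Theorems 4.1 and 5.1, the least dimension of a cone for which a convex problem on $\mathbb R^n$ can have improper minima of positive measure lies between $4$ and $38$. We have not determined it. Nor have we decided whether Theorem 4.1(1) extends to semialgebraic cones.
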